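\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\Iv}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GM}{\mathcal{G}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Tight Limits on Splitting and Rewriting\\ for a Class of Exists-Forall Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k and Ratschan solve exists-forall constraints by splitting boxes, enclosing the coefficients of the existential variables in intervals, and solving a linear program. We determine how many boxes this takes under optimal splitting, for two families of polynomial constraints of fixed degree $d$, as the number $s$ of universal variables grows. First, for $d\ge2$ and every basis of the polynomials of degree at most $d$ used as an ansatz, some constraint with constant margin needs $(c\,s^{(d-1)/2})^s$ boxes, even with exact coefficient ranges. Monomials and uniform bisection attain this bound up to the constant. Second, we let a solver that uses interval arithmetic rewrite the constraint with full knowledge of its solutions. Expressions may have any size, but must have bounded formal degree (for example, at most $d$), with exact powers only of subexpressions of formal degree at most $d-2$. For $d\geq3$ and almost all members of a family of constraints for quadratic Lyapunov functions, the optimal number of boxes is then $\Theta(s^{(d-1)/2}/\sqrt{\log s})^s$.
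\end{abstract}

\section{Problem Description}

We ask how many boxes an interval method must create in order to find $x_1,\dots,x_r$ with
\[
\bigwedge_{i=1}^n\ \forall y\in\Iv{B}_i\quad x_1t_{i,1}(y)+\dots+x_rt_{i,r}(y)\le q_i(y),
\]
possibly subject to linear equalities in $x$. Here the $\Iv{B}_i$ are boxes in $\RR^s$, and the $t_{i,j}$ and $q_i$ are polynomials. The algorithm of Hlad\'{\i}k and Ratschan~\cite{HR} replaces each of these polynomials by an interval and splits boxes until the resulting interval linear system is solvable.

Its cost depends on the splitting strategy, and also on how the constraint is written. As an example, take
\[
x_1\,y_1y_3+x_2\,y_2y_3\qquad\text{at }x=(1,-1),\quad y\in[1-h,1]^3 .
\]
Interval evaluation gives width $4h-2h^2$. After the substitution $x_2=x_2'-x_1$, the coefficient of $x_1$ can be written as $(y_1-y_2)y_3$, and the width drops to $2h$.

Hlad\'{\i}k and Ratschan give a termination theorem for robust inputs, without a bound on the number of boxes. They also report that informed splitting gains orders of magnitude on examples with $s\le3$. We determine how much can be gained when $s$ is large and the degree $d$ is fixed. Write
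\[
\kappa=s^{(d-1)/2}.
\]
Our results hold for arbitrary partitions into boxes, and hence for every splitting strategy:
\begin{itemize}
\item \emph{Better enclosures and a better ansatz.} Let $d\ge2$, and fix any ansatz of $r$ polynomials of bounded degree whose span contains all polynomials of degree at most $d$. Some constraint that is solvable with margin $1/2$ needs $(c\kappa/\sqrt{\log(2+r/s^d)})^s$ boxes, even with exact coefficient ranges. For a basis this is $(c\kappa)^s$, which monomials and uniform bisection attain up to the constant. A linear program with only $C^s$ sample points solves the same constraints (Theorem~\ref{thm:ansatz}).
\item \emph{Rewriting.} Let $d\ge3$. We give a family of constraints asking for a quadratic Lyapunov function of a system of degree $d-1$. Under interval arithmetic, almost all of them need $(c\kappa/\sqrt{\log s})^s$ boxes, however they are rewritten (Theorem~\ref{thm:lower}). The rewriting may depend on a solution and may be arbitrarily long. It must have bounded formal degree, and exact powers may be taken only of subexpressions of formal degree at most $d-2$. Every expression of formal degree at most $d$ qualifies.
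\item \emph{An optimal rewriting.} For almost all members of that family, an explicit factorization together with uniform bisection attains the last bound up to the constant (Theorem~\ref{thm:upper}).
\end{itemize}
So on these Lyapunov constraints, $\frac{d-1}2\log_2s+O(1)$ blind bisections per variable suffice. Optimal splitting and optimal rewriting together lower this number by $\frac12\log_2\log s+O(1)$.

Lyapunov functions~\cite{Khalil} are the application for which the algorithm was first designed~\cite{RS}. The user is free to choose the ansatz there, and the experiments in~\cite{HR} show that pre-processing can make splitting unnecessary. This is why our lower bounds quantify over reformulations. Rewriting polynomials to reduce overestimation is also a classical subject in its own right, with heuristics based on Horner schemes and other factorizations~\cite{CG,CK}. We know of no earlier bound on the number of boxes that holds for all such rewritings.

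Existing analyses of subdivision fix the enclosure or its order of convergence. Examples are the cluster problem in global optimization~\cite{DK} and bounds in terms of separation and condition numbers~\cite{BGT,TT}. In integer programming, particular branching rules are known to be exponentially worse than the best one~\cite{CB}. Our bounds concern the best partition itself.

The exponent $(d-1)/2$ comes from the inequality of Bohnenblust and Hille~\cite{BH}, for which forms with random signs are known to be extremal~\cite{Kahane}. The closest relatives of Theorem~\ref{thm:ansatz} that we know are the comparison of monomials with other unconditional bases of polynomials~\cite{DDGM}, and the gap of order $\sqrt s$ for the termwise McCormick relaxation of bilinear functions~\cite{Boland}. Neither involves subdivision. We borrow Maurey's sampling argument~\cite{Pisier}, Chevet's bound for Gaussian bilinear forms~\cite{Chevet}, and Lupanov's grouping of matrix columns by pattern~\cite{Lupanov}. The main new step is to match Chevet's bound with the rule for the width of an interval product.

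Section~\ref{sec:basic} recalls the algorithm and collects tools. Section~\ref{sec:ansatz} treats the choice of ansatz. Section~\ref{sec:rewriting} proves the lower bound for rewriting, and Section~\ref{sec:upper} the matching upper bound. Section~\ref{sec:conclusion} discusses the assumptions.

Boxes are printed in boldface, and $\Iv{Q}=[-1,1]^s$. Integers $D\ge d\ge2$ are fixed, and $s$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on $d$ and $D$ and may change from line to line. The Euclidean norm is $|\cdot|$.

\section{Basic Algorithm and Tools}
\label{sec:basic}

\subsection{Algorithm}

Consider a conjunct $\sum_jx_jt_j(y)\le q(y)$ and one of its current boxes. The algorithm computes enclosures $[\underline p_j,\overline p_j]$ of $t_j$ and $[\underline q,\overline q]$ of $q$. We say that the box \emph{accepts} $x$ if
\begin{equation}\label{eq:accept}
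\sum_j\max\{\underline p_jx_j,\ \overline p_jx_j\}\le\underline q .
\end{equation}
The linear program of Rohn and Kreslov\'a~\cite{RK}, which the algorithm solves, is feasible exactly when some $x$ satisfies the equalities and is accepted by all boxes. Such an $x$ solves the constraint. As long as there is none, the algorithm goes on splitting. The final program has one inequality for each box, and we take the number of boxes as the cost.

By \emph{uniform bisection} we mean halving every box along a longest side in every round. It divides a box in $\Iv{Q}$ into at most $(4/h)^s$ pieces with sides at most $h\le1$.

A \emph{partition} of a box is a finite cover by sub-boxes with nonempty, disjoint interiors. Given a partition of $\Iv{Q}$ into $N$ boxes, let $\Iv{B}(y)$ be the first box containing $y$, and let $h_i(y)$ be half the length of its $i$-th side. If the boxes have relative volumes $\mu_1,\dots,\mu_N$ and $y$ is uniform in $\Iv{Q}$, then
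\begin{equation}\label{eq:entropy}
\sum_{i}\E\log h_i=\sum_k\mu_k\log\mu_k\ge-\log N .
\end{equation}

\subsection{Polynomials}

Let $\PP_k$ be the space of polynomials in $y$ of degree at most $k$. Put $\|p\|=(\E p^2)^{1/2}$ and $\|p\|_\infty=\max_{\Iv{Q}}|p|$. The normalized products $L_\nu$ of Legendre polynomials are orthonormal, and $\hat p(\nu)$ denotes the coefficient of $L_\nu$ in $p$.

For an index set $\alpha$, let $y^\alpha=\prod_{i\in\alpha}y_i$. The letter $\alpha$ always denotes a set of size $d$, so $L_\alpha=3^{d/2}y^\alpha$. For $p\in\PP_d$, the number $\hat p(\alpha)$ is $3^{-d/2}$ times the coefficient of the monomial $y^\alpha$.

We use the following published facts.
\begin{enumerate}[(F1)]
\item (Carbery and Wright~\cite{CW}.) For $p\in\PP_D$ and $0<\theta\le1$,
\[
\Pr\big(|p|<c\theta^D\|p\|\big)\le\theta,\qquad (\E p^4)^{1/4}\le C\|p\| .
\]
Consequently $\exp\E\log|p|\ge c\|p\|$, and $\|ab\|\le C_1\|a\|\|b\|$ for $a,b\in\PP_D$ and a constant $C_1$. By scaling, the same holds for the uniform distribution on any box.
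\item (Polarization, and Bohnenblust and Hille~\cite{BH}.) Let $p\in\PP_d$ and $\|p\|_\infty\le1$. The homogeneous part of degree $k\geq1$ is the diagonal of a $k$-linear form that is bounded by $C$ on $\Iv{Q}^k$. The coefficients of this form have $\ell_{2k/(k+1)}$-norm at most $C$. Consequently $|p(y)-p(y')|\le C\max_i|y_i-y_i'|$ on $\Iv{Q}$. By H\"older's inequality, the absolute values of the monomial coefficients of $p$ sum to at most $C\kappa$.
\item (See~\cite{BLM}.) Let $K$ be a set of vectors of norm at most $R$. Let $\Gamma$ be a standard Gaussian vector and $\xi$ a vector of independent random signs. Then $\sup_{v\in K}\langle\Gamma,v\rangle$ and $\sup_{v\in K}\langle\xi,v\rangle$ have standard deviation at most $2R$. The mean of the second is at most $\sqrt{\pi/2}$ times the mean of the first.
\item (Sudakov and Fernique; see~\cite{Vershynin}.) If centered Gaussian processes satisfy $\E(Y_u-Y_v)^2\le\E(Z_u-Z_v)^2$ for all $u,v$, then $\E\sup_uY_u\le\E\sup_uZ_u$.
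\end{enumerate}

\subsection{Random Forms}

Both families of constraints are built from
\[
f(y)=\sum_{|\alpha|=d}\xi_\alpha y^\alpha,\qquad \xi_\alpha\in\{-1,1\}.
\]
A statement holds for \emph{almost all} $\xi$ if the fraction of sign vectors satisfying it tends to one as $s\to\infty$. The next estimate is standard.

\begin{lemma}\label{lem:form}
There is a constant $C_0$ with the following property. Let $p=\sum_{|\beta|=k}\zeta_\beta y^\beta$, where $1\le k\le d$ and the $\zeta_\beta\in[-1,1]$ are independent and centered. With probability at least $1-\mathrm{e}^{-s}$, all $y\in\RR^s$ satisfy
\[
|\nabla p(y)|\le C_0\sqrt s\,|y|^{k-1},\qquad |p(y)|\le C_0\sqrt s\,|y|^k .
\]
\end{lemma}

\begin{proof}
Let $\Lambda(u_1,\dots,u_k)=\sum\zeta_{\{i_1,\dots,i_k\}}u_{1,i_1}\cdots u_{k,i_k}$, summed over tuples of distinct indices. For fixed unit vectors, the squared coefficients of the $\zeta_\beta$ sum to at most $k!$. The unit sphere has a $1/(2k)$-net of size at most $(1+4k)^s$. The maximum of $|\Lambda|$ over unit vectors is at most twice its maximum over tuples from this net. Hoeffding's inequality and a union bound show that it is at most $C_0\sqrt s$ with the stated probability. Finally, $\Lambda(u,y,\dots,y)=(k-1)!\,\langle u,\nabla p(y)\rangle$ and $kp(y)=\langle y,\nabla p(y)\rangle$.
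\end{proof}

From now on we consider only those $\xi$ for which $f$ satisfies these two bounds.

\section{Changing the Ansatz}
\label{sec:ansatz}

An \emph{ansatz} is a list $t_1,\dots,t_r\in\PP_D$ whose span contains $\PP_d$. It may be linearly dependent. Put $p_x=\sum_jx_jt_j$ and $\sigma=1/(2C_0s\kappa)$. We ask for a bounded polynomial with a prescribed leading form:
\[
\Psi_\xi:\qquad \deg(p_x-\sigma f)<d\ \wedge\ [\forall y\in\Iv{Q}\ \ p_x(y)\le1]\ \wedge\ [\forall y\in\Iv{Q}\ \ {-p_x(y)}\le1].
\]
The first condition is a system of linear equalities in $x$. By Lemma~\ref{lem:form} we have $\|\sigma f\|_\infty\le1/2$, so the choice $p_x=\sigma f$ is a solution with margin $1/2$.

\subsection{Basic Idea}

Even with exact ranges, condition~\eqref{eq:accept} maximizes each term $x_jt_j$ separately. We will show that each term loses an amount proportional to its size and to a typical side length. We will also show that a random form cannot be assembled from terms of small total size.

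Side lengths can vary greatly within a partition, and~\eqref{eq:entropy} controls only their logarithms. We therefore use the geometric mean $\GM(\varphi)=\exp\E\log\varphi$ of bounded functions $\varphi\geq0$. It is monotone and multiplicative. It is also superadditive, as one sees by applying Jensen's inequality to $\varphi/(\varphi+\psi)$ and $\psi/(\varphi+\psi)$.

\begin{lemma}\label{lem:gap}
Given a partition of $\Iv{Q}$, put $H_i=\GM(h_i)$. Every $t\in\PP_D$ satisfies
\[
\GM\Big(\max_{\Iv{B}(y)}t-t(y)\Big)^2\ge c\sum_iH_i^2\sum_{\nu:\nu_i>0}\hat t(\nu)^2 .
\]
\end{lemma}

\begin{proof}
Norms on the univariate polynomials of degree at most $D$ and mean zero are equivalent. Applying this in the variable $y_i$, and averaging over the others, gives
\begin{equation}\label{eq:deriv}
c\|\partial_it\|^2\le\sum_{\nu:\nu_i>0}\hat t(\nu)^2\le C\|\partial_it\|^2 .
\end{equation}
Each $\nu$ has at most $D$ nonzero entries. Hence the variance of $t$ is at least $c\sum_i\|\partial_it\|^2$. By scaling, its variance on a box $\Iv{B}$ of the partition is at least $c\,\E_{\Iv{B}}\varphi$, where $\varphi=\sum_ih_i^2(\partial_it)^2$. The mean square of $\max_{\Iv{B}}t-t$ on $\Iv{B}$ is at least this variance. So (F1) and Jensen's inequality give
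\[
2\,\E_{\Iv{B}}\log\big(\max_{\Iv{B}}t-t\big)\ge\log(c\,\E_{\Iv{B}}\varphi)\ge\E_{\Iv{B}}\log(c\varphi).
\]
After averaging over the boxes, the left side of the claim is at least
\[
c\,\GM(\varphi)\ge c\sum_iH_i^2\,\GM(|\partial_it|)^2\ge c\sum_iH_i^2\|\partial_it\|^2 .
\]
Now use~\eqref{eq:deriv} again.
\end{proof}

\subsection{Exploiting Randomness}

The next lemma is an application of Maurey's argument~\cite{Pisier}.

\begin{lemma}\label{lem:maurey}
Let $v_1,\dots,v_r\in\RR^M$ have norm at most one. Put $R=cM/\sqrt{\log(2+r/M)}$, with $c$ small enough. At most a fraction $\mathrm{e}^{-M/4}$ of the vectors in $\{-1,1\}^M$ can be written as $\sum_jx_jv_j$ with $\sum_j|x_j|\le R$.
\end{lemma}

\begin{proof}
If $R<\sqrt M$, there are no such vectors. Otherwise put $k=\lceil16R^2/M\rceil\le17R^2/M$. Each such vector is the mean of a random vector with values in $\{0,\pm Rv_1,\dots,\pm Rv_r\}$. Averaging $k$ independent copies shows that it is within squared distance $R^2/k\le M/16$ of an average of $k$ of these values. So it differs from the sign pattern of that average in at most $M/16$ places. For a fixed average, Hoeffding's inequality bounds the fraction of such sign vectors by $\mathrm{e}^{-M/3}$.

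The number of averages is at most the coefficient of $u^k$ in $(1-u)^{-(2r+1)}$. For $0<u<1$ this is at most $u^{-k}(1-u)^{-(2r+1)}$. Take $1/u=200(2+r/M)$. The second factor is at most $\mathrm{e}^{6ru}\le\mathrm{e}^{0.03M}$, and the first is at most $\mathrm{e}^{0.05M}$ if $c$ is small. Since $0.08<1/3-1/4$, the claim follows.
\end{proof}

\subsection{Number of Boxes}

\begin{theorem}\label{thm:ansatz}
Let $D\ge d\ge2$ be fixed. For each $s$, choose an ansatz $t_1,\dots,t_r\in\PP_D$ independently of $\xi$. For almost all $\xi$, the following holds.
\begin{enumerate}[(a)]
\item With any splitting strategy and any enclosures of the $t_j$, including their exact ranges, the algorithm needs at least
\[
\Big(c\kappa\big/\sqrt{\log(2+r/s^d)}\Big)^s
\]
boxes to solve $\Psi_\xi$. For a basis of $\PP_d$, this is at least $(c\kappa)^s$.
\item With the monomial basis of $\PP_d$, interval arithmetic and uniform bisection, $(C\kappa)^s$ boxes suffice.
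\item The equalities of $\Psi_\xi$, together with the conditions $|p_x(y)|\le1/2$ at $C^s$ grid points, form a feasible linear program. All its solutions solve $\Psi_\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\ell=\log(2+r/s^d)$. For an index set $S$ of size $\delta s\ge s^{2/3}$, let $\Pi_St=(\hat t(\alpha))_{\alpha\subseteq S}$. This vector has $M=\binom{|S|}{d}\ge c\delta^ds^d\ge cs^{4/3}$ entries. The equalities of $\Psi_\xi$ imply
\[
\sum_jx_j\Pi_St_j=3^{-d/2}\sigma\,(\xi_\alpha)_{\alpha\subseteq S}.
\]
Apply Lemma~\ref{lem:maurey} to the vectors $\Pi_St_j$, with the nonzero ones normalized, and take a union bound over the at most $2^s$ sets $S$. For almost all $\xi$, every such $S$ and every solution $x$ then satisfy
\begin{equation}\label{eq:mass}
\sum_j|x_j|\,|\Pi_St_j|\ge\frac{c\sigma M}{\sqrt{\log(2+r/M)}}\ge\frac{c\delta^{2d}\kappa}{\sqrt\ell}.
\end{equation}
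Here we used $s^d=s\kappa^2$ and $\log(2+r/M)\le C\delta^{-d}\ell$.

Suppose that the algorithm finds $x$ with $N$ boxes for the conjunct $p_x\le1$. Put $\lambda=N^{-1/s}$. We must show $\lambda\le C\sqrt\ell/\kappa$, so we may assume $\lambda\ge1/\kappa$. By~\eqref{eq:entropy}, $\prod_iH_i\ge\lambda^s$. Moreover $\prod_{k=1}^s(\mathrm{e}k/s)\ge1$. Hence, for some $k=\delta s$, the $k$-th largest of the $H_i$ is at least
\[
H=\lambda(\mathrm{e}\delta)^{-2d}.
\]
Since $H\le1$, we have $\delta\ge c\kappa^{-1/(2d)}\ge cs^{-1/4}$. So~\eqref{eq:mass} applies to the set $S$ of the indices of the $k$ largest $H_i$.

By~\eqref{eq:accept} and $p_x\ge-1$, every $y\in\Iv{Q}$ satisfies
\[
\sum_j\Big(\max_{\Iv{B}(y)}(x_jt_j)-x_jt_j(y)\Big)\le1-p_x(y)\le2 .
\]
Take geometric means. Superadditivity, Lemma~\ref{lem:gap} and~\eqref{eq:mass} give
\[
2\ge cH\sum_j|x_j|\,|\Pi_St_j|\ge c\lambda\kappa/\sqrt\ell .
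\]

(b) On a box in $\Iv{Q}$ with sides at most $h$, the enclosure of a monomial has width at most $dh$. By (F2), the enclosure of $p_x$ has width at most $Ch\kappa\|p_x\|_\infty$. So the solution $p_x=\sigma f$ is accepted once $h\le c/\kappa$.

(c) This is the classical grid argument~\cite{EZ}. The program is satisfied by $p_x=\sigma f$. If the mesh is a small enough constant, (F2) shows that each of its solutions satisfies $\|p_x\|_\infty\le\frac12+\frac12\|p_x\|_\infty$.
\end{proof}

The proof of (b) does not depend on $f$. It shows that $(C\kappa/\varepsilon)^s$ boxes verify $p\le0$ for every expanded polynomial $p\in\PP_d$ with $-1\le p\le-\varepsilon$ on $\Iv{Q}$. In this sense, no family with constant relative margin has a larger exponent than $(d-1)/2$.

\section{Rewriting the Constraint}
\label{sec:rewriting}

Theorem~\ref{thm:ansatz} fixes the ansatz before the instance is known. We now let the solver reformulate each instance separately. Enclosures are computed by interval arithmetic, as in~\cite{HR}. From here on, $d\ge3$.

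\begin{definition}
An \emph{expression} is built from real constants and the variables $y_i$ by addition, subtraction, multiplication, and integer powers $a^p$ with $p\ge2$. Each operation returns its exact range over the argument intervals. The \emph{formal degree} is the degree computed without regard to cancellation. An expression is \emph{admissible} if its formal degree is at most $D$ and the base of each power has formal degree at most $d-2$.
\end{definition}

There is no bound on the length of an expression. The condition on powers holds automatically if $D\le2d-3$, and in particular if $D=d$. Thus all Horner schemes and factorizations are admissible, and so are completed squares that do not raise the degree.

Put $\eta=1/(4C_0\kappa)$, and consider the system
\[
\dot y=F(y)=-y+\eta\nabla f(y).
\]
Lemma~\ref{lem:form} gives $|\eta\nabla f(y)|\le|y|/4$ on $\Iv{Q}$. We look for a certificate $y^TXy$ of exponential stability~\cite{Khalil}. The existential variables are the entries of the symmetric matrix $X$. As in the examples of~\cite{HR}, we exclude a neighborhood of the equilibrium by using $2s$ boxes,
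\[
\Iv{B}_i^\pm=[-\tfrac12,\tfrac12]^{i-1}\times\pm[\tfrac12,1]\times[-1,1]^{s-i}.
\]
The constraint $\Phi_\xi$ has three conjuncts on each of them:
\[
|y|^2-y^TXy\le0,\qquad y^TXy-3|y|^2\le0,\qquad g_X(y):=2y^TXF(y)+|y|^2\le0 .
\]
For $X=2I$, all three left sides are at most $-|y|^2\le-1/4$. By homogeneity, every solution satisfies $I\preceq X\preceq3I$, and hence $\|g_X\|_\infty\le9s$.

\begin{definition}
A \emph{verification} of $\Phi_\xi$ consists of a solution $X$ and, for each conjunct, an admissible expression for its left side and a partition of its box. On every piece, the enclosure of the expression must have upper endpoint at most zero. Let $N^*(\xi)$ be the least total number of pieces in a verification.
\end{definition}

For fixed numbers $x_j$, condition~\eqref{eq:accept} says that the enclosure of $\sum_jx_jt_j-q$ has upper endpoint at most zero. So every successful run of the algorithm with admissible coefficient expressions yields a verification. This remains true after any affine substitution for $X$, with any number of new existential variables. Hence $N^*(\xi)$ is a lower bound for all these variants of the algorithm.

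\subsection{Basic Idea}

For an expression $a$, let $m_a(y)$ be the distance from its value $a(y)$ to the nearer endpoint of its enclosure on $\Iv{B}(y)$. Write $m_i$ for $m_{y_i}$. At every point,
\begin{equation}\label{eq:rules}
m_{a\pm b}\ge m_a+m_b,\qquad m_{ab}\ge\max\{|a|m_b,\,|b|m_a\},\qquad m_{a^p}\ge|a|^{p-1}\min\{m_a,|a|\}.
\end{equation}
The first rule is immediate. The second holds because the enclosure of $ab$ contains $a(y)$ times the enclosure of $b$, and symmetrically. For the third, put $t=\min\{m_a,|a|\}$. Up to a common sign, the enclosure of $a^p$ contains both $(|a|-t)^p\le|a|^p-|a|^{p-1}t$ and $(|a|+t)^p\ge|a|^p+|a|^{p-1}t$.

Thus overestimation grows at least as fast as a Leibniz rule prescribes. The correlation that a class of polynomials can achieve with a random form grows at most as fast as the same rule prescribes. This is the principle behind Chevet's inequality~\cite{Chevet}. An expression with little overestimation therefore correlates weakly with $f$. But $g_X$ correlates strongly with $f$, for every solution $X$.

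\subsection{Exploiting Structure}

We first prove the two statements about correlation.

\begin{lemma}\label{lem:norms}
There are seminorms $\gamma_k$ on $\PP_k$, for $1\le k\le D$, that do not depend on $\xi$ and have the following properties.
\begin{enumerate}[(a)]
\item $\gamma_k(g)\le\sum_{\nu\ne0}|\hat g(\nu)|$, and $\gamma_{k+1}\le\gamma_k$ on $\PP_k$ for $k<D$.
\item If $a\in\PP_k$, $b\in\PP_l$ and $k+l\le D$, then
$\gamma_{k+l}(ab)\le C\big(\|a\|\gamma_l(b)+\|b\|\gamma_k(a)\big)$.
\item For almost all $\xi$, every $g\in\PP_D$ satisfies
$\sum_\alpha\xi_\alpha\hat g(\alpha)\le C\sqrt{\log s}\;\gamma_D(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g^\circ=g-\E g$. We define sets $K_k\subseteq\PP_k$ recursively, and put $K_k(t)=\{a\in tK_k:\|a\|\le1\}$. Let $K_k$ be the closed convex hull of the nonconstant $\pm L_\nu$ of degree at most $k$, together with the symmetric sets
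\[
W_{i,j,t}=\Big\{\frac{(ab)^\circ}{C_1t}:\ a\in K_i(t),\ b\in K_j(t)\Big\},\qquad i,j\ge1,\quad i+j\le k,\quad t\in\{1,2,4,\dots\}.
\]
By (F1), elements of $W_{i,j,t}$ have norm at most $1/t$. Define $\gamma_k(g)=\min\{t\ge0:g^\circ\in tK_k\}$. Then (a) holds, and $\gamma_k(g)\ge\|g^\circ\|$.

For (b), we may assume $a^\circ,b^\circ\ne0$. The number $\max\{\gamma_k(a)/\|a^\circ\|,\ \gamma_l(b)/\|b^\circ\|\}$ is at least one. Round it up to a power of two, $t$. Then $a^\circ/\|a^\circ\|\in K_k(t)$ and $b^\circ/\|b^\circ\|\in K_l(t)$, so
\[
\gamma_{k+l}(a^\circ b^\circ)\le C_1t\|a^\circ\|\|b^\circ\|\le2C_1\max\{\|b\|\gamma_k(a),\ \|a\|\gamma_l(b)\}.
\]
Up to an additive constant, $ab$ equals $a^\circ b^\circ+(\E a)b+(\E b)a$. Since $|\E a|\le\|a\|$ and $|\E b|\le\|b\|$, this proves (b).

For (c), let $\Gamma(g)=\sum_\nu\Gamma_\nu\hat g(\nu)$ with independent standard Gaussians $\Gamma_\nu$, and let $\omega(K)=\E\sup_{g\in K}\Gamma(g)$. The set of the $\pm L_\nu$ has $O(s^D)$ elements, so its $\omega$ is at most $C\sqrt{\log s}$. In particular this bounds $\omega(K_1)$. For factors of norm at most one, (F1) gives
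\[
\|(ab)^\circ-(a'b')^\circ\|^2\le2C_1^2\big(\|a-a'\|^2+\|b-b'\|^2\big).
\]
Use (F4) to compare $\Gamma$ on $W_{i,j,t}$ with the process $\sqrt2\,(\Gamma'(a)+\Gamma''(b))/t$, where $\Gamma',\Gamma''$ are independent copies of $\Gamma$. This yields
\[
\omega(W_{i,j,t})\le\frac{\sqrt2}{t}\big(\omega(K_i(t))+\omega(K_j(t))\big)\le2\sqrt2\,\omega(K_{k-1}).
\]
The mean of a supremum of countably many random variables is at most the supremum of their means plus the sum of their standard deviations. By (F3), the supremum of $\Gamma$ over $W_{i,j,t}$ has standard deviation at most $2/t$. These numbers have a bounded sum. Hence
\[
\omega(K_k)\le C\sqrt{\log s}+2\sqrt2\,\omega(K_{k-1}),
\]
and so $\omega(K_D)\le C\sqrt{\log s}$.

By Jensen's inequality, keeping only the coordinates $\alpha$ does not increase this mean. By (F3), $\sup_{g\in K_D}\sum_\alpha\xi_\alpha\hat g(\alpha)$ therefore has mean at most $C\sqrt{\log s}$ and standard deviation at most $2$. Chebyshev's inequality gives (c).
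\end{proof}

\begin{lemma}\label{lem:corr}
For almost all $\xi$, every index set $S$ with $|S|\ge s^{3/4}$ and every $X$ with $I\preceq X\preceq3I$ satisfy
\[
\sum_{\alpha\subseteq S}\xi_\alpha\hat g_X(\alpha)\ge c\eta|S|^d .
\]
\end{lemma}

\begin{proof}
The part of $g_X$ of degree $d$ is $2\eta\,y^TX\nabla f$. For a set $\beta$ of size $d-1$, let $v_\beta\in\RR^s$ have entry $\xi_{\beta\cup\{i\}}$ for $i\notin\beta$, and entry zero for $i\in\beta$. Then $\nabla f=\sum_\beta y^\beta v_\beta$. Let $v_\beta'$ and $v_\beta''$ be the parts of $v_\beta$ inside and outside $S$. The sum in the claim is $2\eta\,3^{-d/2}$ times
\[
\sum_{\beta\subseteq S}\sum_{i\in S}(v_\beta)_i(Xv_\beta)_i
=\sum_{\beta\subseteq S}\langle v_\beta',X'v_\beta'\rangle+\sum_{\beta\subseteq S}\langle v_\beta',X''v_\beta''\rangle ,
\]
where $X'$ and $X''$ are the corresponding blocks of $X$. Since $X'\succeq I$, the first sum on the right is at least $\sum_{\beta\subseteq S}|v_\beta'|^2=d\binom{|S|}{d}$.

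The block $X''$ has operator norm at most $3$. The entries of the $v_\beta''$, for $\beta\subseteq S$, are distinct coordinates of $\xi$, and none of them occurs in a vector $v_\beta'$ with $\beta\subseteq S$. Condition on these $v_\beta'$, and fix a matrix $Y$ of operator norm at most one. Then $\sum_{\beta\subseteq S}\langle v_\beta',Yv_\beta''\rangle$ is a combination of independent signs whose squared coefficients sum to at most $|S|^d$.

The unit ball of such matrices has a $1/2$-net of size at most $5^{s^2}$. A linear functional is bounded on the ball by twice its largest absolute value on the net. Apply Hoeffding's inequality, with a union bound over the net and over $S$. For almost all $\xi$, and for all $S$ and $X$, the second sum has absolute value at most $Cs|S|^{d/2}$. This is $o(|S|^d)$, because $|S|^{d/2}\ge s^{9/8}$.
\end{proof}

\subsection{Choosing a Slice}

A strategy may split some variables very finely, and it may choose different ones in different regions. We remove this freedom by passing to a slice. A \emph{slice} of a cube is obtained by fixing the values of the variables outside an index set $S$. The variables in $S$ remain uniform on $[-1,1]$.

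\begin{lemma}\label{lem:slice}
Let $[-1,1]^n$ be partitioned into at most $N$ boxes. Put $\lambda=N^{-1/n}$ and let $A\ge1$. There are $\delta\in(0,1]$ and a slice with $|S|\ge\delta n/2$ on which
\[
\Pr(m_i\ge h)\ge\delta/2\quad\text{for all }i\in S,\qquad\text{where }h=\mathrm{e}^{-A-2}\lambda\delta^{-A}.
\]
In particular, $h\le1$.
\end{lemma}

\begin{proof}
Within a box, $m_i$ is uniform on $[0,h_i]$. Choose both the point $y$ and the index $i$ uniformly. By~\eqref{eq:entropy}, $\E\log m_i\ge\log\lambda-1$.

Regard $h$ as a function of $\delta$, and suppose that $\Pr(m_i\ge h(\delta))<\delta$ for all $\delta\in(0,1]$. Then $m_i$ is stochastically dominated by $h(U)$, with $U$ uniform on $(0,1]$. This is impossible, since $\E\log h(U)=\log\lambda-2$. So for some $\delta$ we have $\sum_i\Pr(m_i\ge h)\ge\delta n$, where now only $y$ is random.

Start with all indices in $S$, and keep track of $\sum_{i\in S}\Pr(m_i\ge h)$ on the current slice. If some term is below $\delta/2$, remove its index from $S$. By Fubini's theorem, we can fix that variable at a value that does not decrease the sum of the remaining terms. At most $n$ such steps occur, and each loses less than $\delta/2$. The final sum is therefore at least $\delta n/2$, and so is $|S|$.
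\end{proof}

\subsection{Interval Evaluation}

We regard the restriction of a polynomial to a slice as a polynomial on $\Iv{Q}$ that does not depend on the fixed variables. In the next lemma and its proof, all probabilities refer to the slice, and all norms and seminorms are applied to restrictions.

\begin{lemma}\label{lem:eval}
Suppose that $\Pr(m_i\ge h)\ge\delta/2$ for all free variables $y_i$ of a slice, where $0<\delta\le1$ and $0<h\le(\dim\PP_{d-2})^{-1/2}$. Then every admissible expression $g$ satisfies
\[
\E m_g\ge c\,h\,\delta^{D(D^2+1)}\gamma_D(g).
\]
\end{lemma}

\begin{proof}
In a product $ab$, the value $|a|$ might be small exactly where $m_b$ is large. To handle this we use trimmed means. Put $\theta=\delta/(8D)$, and for $\varphi\ge0$ let
\[
T_j(\varphi)=\inf\big\{\E[\varphi\,(1-1_Z)]:\ \Pr(Z)\le j\theta\big\}.
\]
This functional is monotone, positively homogeneous and superadditive in $\varphi$. It is nonincreasing in $j$, and $T_0$ is the mean. Moreover,
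\begin{align}
T_j(\varphi)&\ge T_{j+1}(\psi)\qquad\text{if }\Pr(\varphi<\psi)\le\theta,\label{eq:trim1}\\
T_j(\min\{\varphi,\tau\})&\ge\min\{T_{j+1}(\varphi),\ \theta\tau\}\qquad\text{for constants }\tau\ge0.\label{eq:trim2}
\end{align}
For~\eqref{eq:trim1}, add the set $\{\varphi<\psi\}$ to $Z$. For~\eqref{eq:trim2}, consider the set $\{\varphi>\tau\}\setminus Z$. If its probability is at least $\theta$, it contributes at least $\theta\tau$. Otherwise, add it to $Z$.

Let $\rho=c'\theta^{D^2+1}$ for a small constant $c'\le1$, and let $j(k)=2(D-k)$. We show that an admissible expression $g$ of formal degree at most $k$, where $1\le k\le D$, satisfies
\begin{equation}\label{eq:induction}
T_{j(k)}(m_g)\ge h\rho^k\gamma_k(g).
\end{equation}
This is trivial if $g$ is constant on the slice. If it holds for one $k$, it holds for all larger $k$. So we may take $k$ to be the formal degree of $g$. We use induction on the structure of $g$.

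\emph{Free variables.} Since $j(1)\theta\le\delta/4$, we have $T_{j(1)}(m_i)\ge h\delta/4\ge h\rho$. Also $\gamma_1(y_i)\le1$.

\emph{Sums and differences.} Use~\eqref{eq:rules}, the superadditivity of $T_{j(k)}$, and the triangle inequality for $\gamma_k$.

\emph{Products.} If one factor has formal degree zero, use~\eqref{eq:rules} and homogeneity. Otherwise let $a$ and $b$ have formal degrees $k',k''\ge1$ with $k'+k''=k$. By (F1), $m_{ab}\ge c\theta^D\|a\|m_b$ outside a set of probability at most $\theta$. Since $j(k)+1\le j(k'')$, inequality~\eqref{eq:trim1} and the induction hypothesis give
\[
T_{j(k)}(m_{ab})\ge c\theta^Dh\rho^{k-1}\|a\|\gamma_{k''}(b).
\]
The same holds with $a$ and $b$ exchanged. By Lemma~\ref{lem:norms}(b), the average of the two bounds is at least $c\theta^Dh\rho^{k-1}\gamma_k(ab)$. For small $c'$, this gives~\eqref{eq:induction}.

\emph{Powers.} Let $g=a^p$, where $a$ has formal degree $k'$, with $1\le k'\le d-2$ and $k=pk'$. Lemma~\ref{lem:norms}(a), the Cauchy--Schwarz inequality and the bound on $h$ give $\|a\|\ge h\gamma_{k'}(a)$. Put $\tau=c\theta^D\|a\|$, with the constant of (F1). Outside a set of probability at most $\theta$, we have $m_g\ge\tau^{p-1}\min\{m_a,\tau\}$. Since $j(k)+2\le j(k')$, inequalities~\eqref{eq:trim1} and~\eqref{eq:trim2} give
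\[
T_{j(k)}(m_g)\ge\tau^{p-1}\min\{h\rho^{k'}\gamma_{k'}(a),\ \theta\tau\}\ge c\theta^{Dp+1}h\rho^{k-1}\|a\|^{p-1}\gamma_{k'}(a).
\]
Repeated use of Lemma~\ref{lem:norms}(b) and (F1) shows that $\gamma_k(a^p)\le C\|a\|^{p-1}\gamma_{k'}(a)$. As $p\le D$, we again obtain~\eqref{eq:induction} for small $c'$.

The lemma is the case $k=D$ of~\eqref{eq:induction}.
\end{proof}

Additions lose nothing in this induction. That is why the length of the expression plays no role.

\subsection{Number of Boxes}

\begin{theorem}\label{thm:lower}
Let $D\ge d\ge3$ be fixed. For almost all $\xi$,
\[
N^*(\xi)\ge\big(c\kappa/\sqrt{\log s}\big)^s .
\]
That is, every solution of $\Phi_\xi$ needs this many boxes, under every choice of admissible expressions and every partition.
\end{theorem}

\begin{proof}
Take $\xi$ as in Lemmas~\ref{lem:norms}(c) and~\ref{lem:corr}, and consider any verification. Let $g$ be its expression for $g_X$ on $\Iv{B}_1^+=[\frac12,1]\times[-1,1]^{s-1}$, and let $N$ be the number of pieces for this conjunct. Fix $y_1\in[\frac12,1]$ at a value that is not an endpoint of a side of any piece. This induces a partition of $[-1,1]^{s-1}$ into at most $N$ boxes. Put $\lambda=N^{-1/(s-1)}$. We show that $\lambda\le C\sqrt{\log s}/\kappa$, and may assume $\lambda\ge1/\kappa$.

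Let $A_0=D(D^2+1)+d$ and $A=4dA_0$. Lemma~\ref{lem:slice} provides $\delta$, $h$ and a slice. From $h\le1$ we get $\delta^A\ge c/\kappa\ge cs^{-d/2}$. Hence
\begin{equation}\label{eq:delta}
\delta\ge\delta^{A_0}\ge cs^{-1/8},
\end{equation}
and so $|S|\ge s^{3/4}$.

Let $\bar g$ be the restriction of $g_X$ to the slice. Since $g_X$ has degree at most $d$, restricting preserves the coefficients $\hat g_X(\alpha)$ with $\alpha\subseteq S$. For all other $\alpha$, the coefficient of $\bar g$ is zero. Lemmas~\ref{lem:norms}(c) and~\ref{lem:corr} therefore give
\[
\gamma_D(\bar g)\ge\frac{c\eta|S|^d}{\sqrt{\log s}}\ge\frac{c\delta^ds\kappa}{\sqrt{\log s}} .
\]
On the other hand, all upper endpoints are at most zero, so $m_g\le-g_X\le9s$. Apply Lemma~\ref{lem:eval} with $h'=\min\{h,(\dim\PP_{d-2})^{-1/2}\}$ in place of $h$. We obtain
\[
h'\delta^{A_0}\le C\sqrt{\log s}/\kappa .
\]
If $h'\ne h$, then $h'\ge c\sqrt s/\kappa$. By~\eqref{eq:delta} the left side would be at least $cs^{3/8}/\kappa$, which is impossible for large $s$. So $h'=h$, and the left side is at least $c\lambda$.

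We conclude that $N\ge(c\kappa/\sqrt{\log s})^{s-1}$. Since $\kappa^{1/s}$ is bounded, the theorem follows with a smaller $c$.
\end{proof}

\section{An Optimal Rewriting}
\label{sec:upper}

We now show that the factor $\sqrt{\log s}$ can really be gained. Following Lupanov~\cite{Lupanov}, we divide the variables into groups of size $k$ of order $\log s$, and collect the terms that have the same sign pattern on a group. Each collected linear form has $k$ terms, but its value is typically only of order $\sqrt k$. Interval multiplication benefits from this cancellation.

\begin{theorem}\label{thm:upper}
Let $D\geq d\ge3$ be fixed. For almost all $\xi$, the algorithm with uniform bisection solves $\Phi_\xi$
\begin{enumerate}[(a)]
\item with at most $(C\kappa)^s$ boxes, if the coefficients are written as sums of monomials;
\item with at most $(C\kappa/\sqrt{\log s})^s$ boxes, after the substitution $X=2I+X'$ and a rewriting of formal degree $d$ and polynomial length.
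\end{enumerate}
Together with Theorem~\ref{thm:lower}, this gives $N^*(\xi)^{1/s}=\Theta\big(s^{(d-1)/2}/\sqrt{\log s}\big)$.
\end{theorem}

\begin{proof}
We show that all small enough boxes accept $X=2I$. For this solution the three left sides are $-|y|^2$, $-|y|^2$ and $-3|y|^2+4d\eta f$. In (b), these are the parts that do not involve $X'$.

Consider a piece of some $\Iv{B}_i^\pm$ with sides at most $h\le\sqrt{\log s}/\kappa$. Let $u$ be a corner that maximizes every $|u_i|$, so that $1/2\le|u|\le\sqrt s$. Each left side is at most $-|u|^2$ at $u$. It therefore suffices to show that its enclosure has width at most $|u|^2$.

Write $w(a)$ for the width of the enclosure of $a$. We have $w(\sum_iy_i^2)\le2h\sqrt s\,|u|=o(|u|^2)$, so only $f$ matters. Since $\eta s\kappa|u|^{d-1}\le C\kappa|u|^2$, any estimate of the form
\begin{equation}\label{eq:target}
w(f)\le Chs\kappa|u|^{d-1}/\sqrt k,\qquad 1\le k\le\log s,
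\end{equation}
shows that $h=c\sqrt k/\kappa$ suffices. Uniform bisection then needs at most $6s(4/h)^s$ boxes. For a monomial we have
\[
w(y^\beta)\le h\mu_\beta,\qquad\text{where }\mu_\beta=\sum_{i\in\beta}|u^{\beta\setminus\{i\}}| .
\]

(a) At $X=2I$, each monomial of $f$ occurs $d$ times, with coefficient $\pm4\eta$. So these terms have the same total width as $4d\eta$ times the expanded form of $f$. Now $\sum_\alpha\mu_\alpha\le s\big(\sum_i|u_i|\big)^{d-1}\le s\kappa|u|^{d-1}$, which is~\eqref{eq:target} with $k=1$.

(b) Let $k=\lfloor\frac14\log_2s\rfloor$. Divide the indices into at most $2s/k$ consecutive groups $J$ of size at most $k$. For a given group, let $\beta$ range over the sets of $d-1$ indices that all come after $J$. Put $\xi_{J,\beta}=(\xi_{\beta\cup\{i\}})_{i\in J}$. For every $\varepsilon\in\{-1,1\}^J$ with first entry $1$, define
\[
a_{J,\varepsilon}=\sum_{i\in J}\varepsilon_iy_i,\qquad
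b_{J,\varepsilon}=\sum_{\beta:\,\xi_{J,\beta}=\varepsilon}y^\beta-\sum_{\beta:\,\xi_{J,\beta}=-\varepsilon}y^\beta .
\]
Our expression is
\[
f=\sum_{J,\varepsilon}a_{J,\varepsilon}\cdot b_{J,\varepsilon}+f_0,
\]
where $f_0$ is the expanded sum of those terms whose two smallest indices lie in one group.

For almost all $\xi$, the following estimates hold for all $J$, $\varepsilon$ and $u$:
\begin{equation}\label{eq:patterns}
|b_{J,\varepsilon}(u)|\le C_0\sqrt s\,|u|^{d-1},\qquad
\sum_\beta\langle\xi_{J,\beta},u_J\rangle^2\le2s^{d-1}|u_J|^2 .
\end{equation}
Here $u_J$ is the part of $u$ in $J$. The first estimate follows from Lemma~\ref{lem:form} and a union bound, since each $b_{J,\varepsilon}$ has independent centered coefficients. For the second, consider the matrix $\sum_\beta\xi_{J,\beta}\xi_{J,\beta}^T$. Its diagonal entries are at most $s^{d-1}$. Each other entry is a sum of at most $s^{d-1}$ independent signs. By Hoeffding's inequality and a union bound, for almost all $\xi$ these entries are all at most $s^{d-1}/k$ in absolute value. The matrix then has operator norm at most $2s^{d-1}$.

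Interval multiplication satisfies
\[
w(ab)\le\big(|a(u)|+w(a)\big)w(b)+\big(|b(u)|+w(b)\big)w(a).
\]
For $a=a_{J,\varepsilon}$ and $b=b_{J,\varepsilon}$ we have $w(a)\le kh$, so
\[
w(ab)\le|a(u)|\,w(b)+2kh\,w(b)+kh\,|b(u)| .
\]
We sum each of these three terms over $J$ and $\varepsilon$. We use~\eqref{eq:patterns}, the Cauchy--Schwarz inequality, and the bound $\sum_\beta\mu_\beta^2\le ds|u|^{2(d-2)}$.
\begin{itemize}
\item The first term contributes at most
\[
h\sum_J\sum_\beta|\langle\xi_{J,\beta},u_J\rangle|\,\mu_\beta\le Chs^{d/2}|u|^{d-2}\sum_J|u_J|\le Chs\kappa|u|^{d-1}/\sqrt k .
\]
\item The second contributes at most $Ch^2s\cdot s^{d/2}|u|^{d-2}=Chs\kappa|u|^{d-2}\cdot h\sqrt s$. Here $h\sqrt s\le\sqrt{(\log s)/s}\le|u|/\sqrt k$.
\item The third contributes at most $Chs\,2^k\sqrt s\,|u|^{d-1}\le Chs^{7/4}|u|^{d-1}$. This is within~\eqref{eq:target}, since $s\kappa\ge s^2$.
\end{itemize}

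Finally, $w(f_0)$ is at most $h$ times the sum of $|u^{\alpha\setminus\{i\}}|$ over the monomials $y^\alpha$ of $f_0$ and over $i\in\alpha$. If $i$ is one of the two smallest indices of $\alpha$, then $\alpha\setminus\{i\}$ leaves at most $k$ choices for $i$. Otherwise there are at most $s$ choices, and $\alpha\setminus\{i\}$ contains a pair from one group. The products $|u_ju_l|$ over such pairs sum to at most $k|u|^2$. Hence
\[
w(f_0)\le hk\big(\sqrt s\,|u|\big)^{d-1}+hsk|u|^2\big(\sqrt s\,|u|\big)^{d-3}=2hk\kappa|u|^{d-1}.
\]
This completes the proof of~\eqref{eq:target}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For two families of constraints of fixed degree, we have determined the optimal number of boxes up to a constant factor per variable. In both cases it is $s^{((d-1)/2+o(1))s}$, and uniform bisection of the expanded constraint already attains this exponent. The bounds are asymptotic in $s$ and concern dense polynomials with random signs. They do not conflict with the gains observed in~\cite{HR} in dimensions two and three.

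Each lower bound needs a restriction of the kind we imposed. If exact ranges are combined with a substitution that moves a solution to $x=0$, no split is necessary. If the formal degree is unbounded, no split is necessary either. Indeed, a polynomial that is negative on a box has a Bernstein expansion of high degree with only negative coefficients, and interval arithmetic recognizes that each Bernstein basis polynomial is nonnegative.

The following questions remain open:
\begin{itemize}
\item Does Theorem~\ref{thm:lower} hold for every fixed $D$ without the condition on powers?
\item Can the factor $\sqrt{\log s}$ be gained for all bounded polynomials of degree $d$? Is there an explicit family for which no more can be gained?
\item What is the optimal exponent if the constraint may be rewritten anew on every box, as with centered forms?
\end{itemize}

\end{document}
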